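# The Price of Importance in Randomized Projection Methods: Hardness and Optimal Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized projection method of Necoara, Richtárik, and Patrascu seeks a point in the intersection of $m$ convex sets by sampling them from a distribution that expresses their importance. We determine how far the choice of this distribution can improve the method. On ill-conditioned problems, the linear regularity constant of uniform sampling is within a factor of about $m/2$ of the best one. We prove that, unless NP = RP, no deterministic polynomial-time algorithm can replace $1/2$ by a smaller number, even for polynomially conditioned linear inequalities. The obstruction disappears if the distribution may change during the run. We give a reweighting rule under which plain projections and averaging halve the root-mean-square distance to the intersection in $O(\mu_{\max}^{-1}+m\mu_{\max}^{-1/3})$ projections. Here $\mu_{\max}$ is the regularity constant of greedy selection, which is at least that of every fixed distribution. For $\mu_{\max}\le 1/2$, this bound is worst-case optimal up to a constant factor among all methods built from averaging and projections with relaxation bounded away from 2.

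**Key words.** convex feasibility, randomized projection methods, importance sampling, hardness of approximation, lower bounds

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

Given closed convex sets $\mathcal X_1,\dots,\mathcal X_m\subseteq\mathbb R^n$, with $m\ge2$, consider the problem

$$\text{find}\quad x\in\mathcal X=\bigcap_{i=1}^m\mathcal X_i,\tag{1.1}$$

where $\emptyset\ne\mathcal X\ne\mathbb R^n$. We denote the distances from $x$ to $\mathcal X$ and $\mathcal X_i$ by $d(x)$ and $d_i(x)$, and the projection onto $\mathcal X_i$ by $\Pi_i$. A method *halves the distance* from $x^0$ if its output $\hat x$ satisfies $\mathbf E[d(\hat x)^2]\le d(x^0)^2/4$.

**1.1. Randomized projections.** The method RPM of Necoara, Richtárik, and Patrascu [13] draws $N$ independent indices from a probability vector $p$. It then moves towards the average of the corresponding projections with step size $\alpha$. Its analysis uses the regularity constant

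$$\mu(p)=\inf_{x\notin\mathcal X}\frac{\sum_i p_id_i(x)^2}{d(x)^2}$$

and the least $L(p)\le1$ for which $\|\sum_ip_i(x-\Pi_i(x))\|^2\le L(p)\sum_ip_id_i(x)^2$ holds for all $x$. With $L_N=\frac1N+(1-\frac1N)L$ and $\alpha=1/L_N(p)$, Theorem 6.4 of [13] gives

$$\mathbf E[d(x^k)^2]\le\Big(1-\frac{\mu(p)}{L_N(p)}\Big)^k d(x^0)^2.\tag{1.2}$$

**1.2. Importance.** Sections 1.4 and 2.1 of [13] raise the question of which sets deserve to be visited more often, and propose to encode the answer in $p$. How to choose $p$ in general is left open. Let $u$ be the uniform distribution, and put

$$\mu^*=\sup_p\mu(p),\qquad \mu_{\max}=\inf_{x\notin\mathcal X}\frac{\max_id_i(x)^2}{d(x)^2}.$$

Then $\mu(u)\le\mu^*\le\mu_{\max}\le1$. We assume throughout that $\mu_{\max}>0$. Projecting onto the farthest set gives the rate $1-\mu_{\max}$, but finding that set costs $m$ projections per step.

We ask how much larger $\mu^*$ can be than $\mu(u)$, whether a good $p$ can be computed in advance, and what it costs to learn the importance of the sets during the run.

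**1.3. Outline.** Section 2 describes the results. Section 3 relates the constants above to running times. Section 4 proves hardness for fixed distributions. Sections 5 and 6 give matching upper and lower bounds for adaptive ones.

**1.4. Notation.** We write $D(x)=\max_id_i(x)$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $|y|$ is the vector of absolute values of the entries of $y$.

## 2. Contributions

**2.1. Fixed distributions.** For arbitrary convex sets, uniform sampling satisfies

$$\frac1{\mu(u)}\le\frac m2\Big(1+\frac1{\mu^*}\Big)\tag{2.1}$$

(Theorem 3.3). *Unless NP = RP, no deterministic polynomial-time choice of $p$ improves the constant $1/2$ in this guarantee, even for linear inequalities* (Theorem 4.1). This rules out, in particular, formulas based on row norms, leverage scores, or semidefinite programming. Under the same assumption, the minibatch complexity $L_N(p)/\mu(p)$ cannot be minimized within a factor $(1/4-\epsilon)m$, for any $N$.

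**2.2. Adaptive distributions.** We introduce a reweighted projection method, RWPM, which runs RPM with $N=\alpha=1$ and revises $p$ every $m$ steps. It halves the distance with at most

$$128\,\mu_{\max}^{-1}+16\,m\,\mu_{\max}^{-1/3}\tag{2.2}$$

projections, including those used for reweighting (Corollary 5.3).

Both terms are necessary for methods that use averaging and projections with relaxation bounded away from 2. The first is necessary on *every* instance (Lemma 3.2), and their sum is necessary in the worst case (Theorem 6.1). Thus, when $m\le\mu_{\max}^{-2/3}$, RWPM is within a constant factor of any such method, even one that knows the sets in advance. The hard instances of Theorem 4.1 lie in this range.

**Table 1.** *Order of the number of projections needed to halve the distance from the worst starting point.*

| Selection rule | Projections | Reference |
|---|---|---|
| Fixed $p$, with $N=\alpha=1$ | $1/\mu(p)$, on every instance | (1.2), Lemma 3.2 |
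| Best fixed $p$ | $1/\mu^*$, on every instance | (1.2), Lemma 3.2 |
| Fixed $p$ computed in deterministic polynomial time, if NP $\ne$ RP | $m/\mu^*$, in the worst case | Theorems 3.3, 4.1 |
| Best adaptive rule in the class of Definition 3.1 | $\mu_{\max}^{-1}+m\mu_{\max}^{-1/3}$, in the worst case | Corollary 5.3, Theorem 6.1 |

The lower bounds concern one halving, and we do not claim that the factor $\log(1/\varepsilon)$ obtained by restarting is optimal. The adaptive lower bound also excludes momentum and step sizes of 2 or more. Momentum can beat the term $\mu_{\max}^{-1}$.

**2.3. Related work.** For linear *equations*, the best fixed probabilities solve a semidefinite program [7, 8]. Theorem 4.1 shows that this tractability is lost for inequalities. Leventhal and Lewis [9] bound the rate for inequalities through a Hoffman constant, and such constants are known to be difficult to compute (see [16]). That fact alone does not prevent one from finding a good $p$ without evaluating $\mu(p)$. Our reduction uses ideas from the hardness of norm maximization over polytopes [10] and from prefix pruning [15], together with the theorem of Valiant and Vazirani [19].

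Greedy rules and sampled versions of them are analyzed in [11, 14]. Bandit rules for learning sampling probabilities appear in [12, 18]. Reweighting violated constraints is a classical idea, used for example by Clarkson [6]. Our weights have the implicitly normalized form of Audibert and Bubeck [2], and the potential is closely related to the barrier in [3].

The closest complexity results concern minimizing the maximum of $m$ Lipschitz convex functions. Carmon, Jambulapati, Jin, and Sidford [5] proved that order $m\varepsilon^{-2/3}$ oracle calls are necessary. With Asi [1], they attained $m\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithmic factors, using accelerated ball oracles and multilevel Monte Carlo. Applied to $D$, their method gives (2.2) up to logarithmic factors. The exponent $1/3$ is therefore theirs, and the hidden chain in section 6 adapts their construction.

What is new here, to our knowledge, is that for feasibility problems this complexity is attained *without logarithmic factors and without acceleration*, by reweighting and averaging alone. We are also not aware of an earlier hardness result for the choice of $p$.

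## 3. Conditioning and importance

**3.1. The constants determine the running time.** We first specify the adaptive methods under consideration.

**Definition 3.1.** Fix $\bar\alpha\in[1,2)$ and let $\omega=\bar\alpha/(2-\bar\alpha)$. At step $k$, an *averaging projection method* chooses an index $i_k$, a point $y^k\in\operatorname{conv}\{x^0,\dots,x^k\}$, and $\alpha_k\in[0,\bar\alpha]$. It then sets

$$x^{k+1}=y^k+\alpha_k\big(\Pi_{i_k}(y^k)-y^k\big).$$

The choices may depend on all projections seen so far and on random bits. The output is a convex combination of the iterates.

This class contains cyclic, greedy, random, and parallel projection methods with step size at most $\bar\alpha$; see [4] for background. Every projection evaluated is counted.

**Lemma 3.2.** *The following hold for every instance of* (1.1).

(i) *If $\mu(p)>0$ and $k<L_N(p)/(4\mu(p))$, then there is a point $x^0$ from which $k$ iterations of* RPM *with $\alpha=1/L_N(p)$ do not halve the distance.*

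(ii) *If $T<1/(4\omega\mu_{\max})$, then there is a point $x^0$ from which no averaging projection method halves the distance with $T$ projections, even if it knows the sets.*

*Proof.* The optimality condition for the projection gives $\langle y-\Pi_i(y),y-\Pi_i(x^0)\rangle\ge d_i(y)^2$. Hence

$$\langle y-\Pi_i(y),\,y-x^0\rangle\ge d_i(y)^2-d_i(y)d_i(x^0).\tag{3.1}$$

(i) Let $s_k^2=\sum_ip_id_i(x^k)^2$. By independence, the average of the $N$ sampled vectors $x^k-\Pi_i(x^k)$ has conditional second moment at most $L_Ns_k^2$. By (3.1) and the Cauchy–Schwarz inequality,

$$\mathbf E\big[\|x^{k+1}-x^0\|^2\mid x^k\big]\le\|x^k-x^0\|^2+\frac{2s_ks_0-s_k^2}{L_N}\le\|x^k-x^0\|^2+\frac{s_0^2}{L_N}.$$

Choose $x^0$ with $ks_0^2/L_N<d(x^0)^2/4$. Since $d$ is 1-Lipschitz, Minkowski's inequality gives $\mathbf E[d(x^k)^2]^{1/2}>d(x^0)/2$.

(ii) With $r=d_{i_k}(y^k)$, inequality (3.1) gives

$$\|x^{k+1}-x^0\|^2\le\|y^k-x^0\|^2-\alpha_k(2-\alpha_k)r^2+2\alpha_krD(x^0)\le\|y^k-x^0\|^2+\omega D(x^0)^2.$$

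By convexity and induction, $\|\hat x-x^0\|^2\le T\omega D(x^0)^2$. For a suitable $x^0$ this is less than $d(x^0)^2/4$. ∎

**3.2. The largest possible gain.** The next theorem implies (2.1).

**Theorem 3.3.** *Every instance of* (1.1) *satisfies $1/\mu(u)\le\frac m2(1+1/\mu_{\max})$.*

*Proof.* Fix $x$, and number the sets so that $d_1(x)\ge d_2(x)$ are the two largest distances. Put $s=(d_1(x)+d_2(x))/2$ and $t=(d_1(x)-d_2(x))/2$. Moving $x$ a distance $t$ towards $\Pi_1(x)$ produces a point $x'$ with $D(x')\le s$. Therefore

$$d(x)^2\le\Big(t+\frac{s}{\sqrt{\mu_{\max}}}\Big)^2\le(s^2+t^2)\Big(1+\frac1{\mu_{\max}}\Big).$$

Finally, $s^2+t^2\le\frac12\sum_id_i(x)^2$. ∎

## 4. Hardness of fixed importance

In this section the $\mathcal X_i$ are the half-spaces of a rational system $Ax\le b$.

**Theorem 4.1.** *Fix $0<\kappa<1/2$ and $\tau>0$. Consider systems for which $\mathcal X$ is a full-dimensional polytope, $n\le m^\tau$, and $m^{-3}\le\mu^*\le\mu_{\max}\le m^{-2}$. Suppose that a deterministic polynomial-time algorithm returns, for each such system, a probability vector $p$ with $\mu(p)>0$ and*

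$$\frac1{\mu(p)}\le\kappa m\Big(1+\frac1{\mu^*}\Big)\qquad\text{or}\qquad\frac{L(p)}{\mu(p)}\le\frac{\kappa m}2\Big(1+\frac1{\mu^*}\Big).\tag{4.1}$$

*Then* NP = RP.

Since $L\le L_N\le1$, an algorithm that minimizes $L_N/\mu$ within a factor $\kappa m/2$ satisfies the second alternative. This gives the minibatch claim of section 2.1.

The systems below consist mostly of pairs of half-spaces, one pair for each guess at a prefix of a satisfying assignment. Only the pair for the correct guess is important. A distribution satisfying (4.1) must favor that pair, and so allows us to discard some wrong guesses.

**4.1. Construction.** Take a CNF formula in $\nu$ variables, with nonempty clauses and no variable repeated within a clause. Represent true by $1$, false by $-1$, and each literal $\lambda$ by the linear function $\pm y_i$. Define

$$Q=\Big\{y\in[-1,1]^\nu:\ \sum_{\lambda\in\mathcal C}\lambda(y)\ge\tfrac12-|\mathcal C|\ \text{ for every clause }\mathcal C\Big\}.$$

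This polytope contains every satisfying assignment. Each of its defining inequalities $\langle a,y\rangle\le\beta$ has $\beta\ge\|a\|/2$.

Let $c^1,\dots,c^t\in\{\pm1\}^r\times\{0\}^{\nu-r}$ be distinct prefixes, and let $0<\delta\le1$. Put

$$\varphi_l(y)=\|y\|_1+\langle c^l,y\rangle-\nu-r+\tfrac12,\qquad \ell_l(y,w)=\sum_{i=1}^\nu w_i+\delta\big(\langle c^l,y\rangle-\nu-r+\tfrac12\big).$$

The function $\ell_l$ is affine, $\|\nabla\ell_l\|^2\le2\nu$, and

$$\ell_l(y,\delta|y|+v)=\|v\|_1+\delta\varphi_l(y)\qquad\text{for }v\ge0.\tag{4.2}$$

The system, in the variable $x=(y,w,z)\in\mathbb R^{2\nu+1}$, is

$$y\in Q,\qquad \pm\delta y_i-w_i\le0\ \ (i\le\nu),\qquad \pm z+\delta\ell_l(y,w)\le0\ \ (l\le t).\tag{4.3}$$

It has $m=m_0+2t$ inequalities, where $m_0$ is $4\nu$ plus the number of clauses. Its solution set is bounded and contains the origin. The point with $y=0$, $w_i=\delta/(4\nu)$, and $z=0$ is interior.

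We call the two inequalities involving $\ell_l$ *pair $l$*. For a distribution $p$, let $\pi_l$ be the total probability of pair $l$, and let $\pi=\sum_l\pi_l$.

**4.2. Conditioning.** Assume in this subsection that exactly one of the prefixes, say $c^j$, extends to a satisfying assignment.

If $y\in Q$ and $\varphi_l(y)>0$, then

$$\sum_{i\le\nu}(1-|y_i|)+\sum_{i\le r}(1-c^l_iy_i)<\tfrac12.$$

Thus $\operatorname{sign}(y)$ extends $c^l$. It also satisfies the formula, because a falsified clause would give $\sum_{\lambda\in\mathcal C}\lambda(y)<\frac12-|\mathcal C|$. Consequently,

$$\varphi_l\le0\ \text{ on }Q\qquad\text{for all }l\ne j,\tag{4.4}$$

whereas $\varphi_j=1/2$ at a satisfying assignment extending $c^j$. Define

$$Q'=\{y\in Q:\varphi_j(y)\le0\},\qquad h=\sup_{y\in Q\setminus Q'}\frac{\operatorname{dist}(y,Q')}{\varphi_j(y)},\qquad H=\frac{h^2}{\delta^4}.$$

The function $\varphi_j$ is convex and $2\sqrt\nu$-Lipschitz. Since $\varphi_j(0)\le-1/2$, we have $y/(1+2\varphi_j(y))\in Q'$ for every $y\in Q\setminus Q'$. These facts give

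$$\frac1{2\sqrt\nu}\le h\le2\sqrt\nu.\tag{4.5}$$

**Lemma 4.2.** *We have $\mu_{\max}\le1/H$ and $\mu(p)\le\pi_j/H$. If $\mu(p)>0$, then also $L(p)\ge\pi/(2(1+2\nu\delta^2))$.*

*Proof.* For $y\in Q\setminus Q'$, let $x=(y,\delta|y|,0)$. By (4.2) and (4.4), this point violates only pair $j$. Its distance to each half-space of that pair is at most $\delta^2\varphi_j(y)$. Every feasible point has its $y$-component in $Q'$, so $d(x)\ge\operatorname{dist}(y,Q')$. This proves the first two bounds.

By [13, Theorem 4.1], $\sum_ip_id_i(x)^2\le L(p)d(x)^2$ for all $x$ when $\mu(p)>0$. Also $d(x)\le\|x\|$. Take $x=(0,0,z)$, let $z\to+\infty$ and $z\to-\infty$, and add the two resulting inequalities. The normals of the pairs have squared norm at most $1+2\nu\delta^2$, which gives the last bound. ∎

The converse estimate has the same leading constant $h/\delta^2$. This agreement is what produces the exact threshold $1/2$.

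**Lemma 4.3.** *There is a polynomial $C=C(\nu)\ge2\nu$, independent of the formula, the prefixes, and $\delta$, such that*

$$d(x)\le\frac h{\delta^2}\big(\bar d(x)+C\delta D(x)\big)\qquad\text{for all }x,$$

*where $\bar d(x)$ is the mean of the distances from $x$ to the two half-spaces of pair $j$.*

*Proof.* Write $D=D(x)$ and $\bar d=\bar d(x)\le D$. In this proof, $O(\cdot)$ hides only fixed polynomials in $\nu$. Every inequality in (4.3) is violated by at most $O(D)$. Averaging the two inequalities of a pair gives

$$\ell_l(y,w)\le O(D/\delta)\ \text{ for all }l,\qquad \ell_j(y,w)\le\bar d/\delta+O(D).\tag{4.6}$$

For the second estimate we used that the normals of the pair have norm $1+O(\delta)$. We now repair $x$ in four steps.

*Step 1.* Let $y'=y/(1+2D)$. Each inequality of $Q$ satisfies $\langle a,y\rangle\le\beta+D\|a\|\le(1+2D)\beta$. Hence $y'\in Q$, and $\|y-y'\|=2D\|y'\|=O(D)$. Put $v=(w-\delta|y'|)_+$ and $w'=\delta|y'|+v$. Then $\|w'-w\|=O(D)$, so (4.6) also holds at $(y',w')$.

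*Step 2.* Let $y''$ be the projection of $y'$ onto $Q'$. By (4.2), (4.5), and (4.6),

$$\|y''-y'\|\le h\,\varphi_j(y')_+\le h\bar d/\delta^2+O(D/\delta).\tag{4.7}$$

In particular, $\delta\|y''-y'\|=O(D/\delta)$. It follows that $\|v\|_1+\delta\varphi_l(y'')\le O(D/\delta)$ for every $l$.

*Step 3.* By (4.4) and the definition of $Q'$, all $\varphi_l(y'')$ are nonpositive. Scale $v$ down to a vector $v'$ with

$$\|v'\|_1=\min\{\|v\|_1,\,-\delta\max_l\varphi_l(y'')\},$$

and put $w''=\delta|y''|+v'$. Then $\|w''-w'\|=O(D/\delta)$, and $\ell_l(y'',w'')\le0$ for all $l$.

*Step 4.* So far $(y,w)$ has moved by $O(D/\delta^2)$. Therefore $|z|+\delta\ell_l(y'',w'')\le O(D/\delta)$ for all $l$. Clipping $z$ to the interval $|z|\le-\delta\max_l\ell_l(y'',w'')$ moves it by $O(D/\delta)$.

The resulting point satisfies (4.3), and every move other than (4.7) has length $O(D/\delta)$. Thus $d(x)\le h\bar d/\delta^2+O(D/\delta)$. The lower bound on $h$ in (4.5) completes the proof. ∎

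**4.3. Proof of Theorem 4.1.** We may assume that $\kappa$ is rational. Choose a rational $\gamma\in(0,1)$ so small that

$$\rho=2\kappa(1+\gamma)^2(\gamma+\Gamma)<1,\qquad\text{where }\Gamma=\frac{(1+\gamma)^2}{1-\gamma}.$$

Set $\delta=1/\lceil C\sqrt m\,\gamma^{-3/2}\rceil$. Then $2\nu\delta^2\le\gamma$. Under the assumption of section 4.2, (4.5) gives

$$m^2/\gamma\le H\le64\nu C^4\gamma^{-6}m^2.$$

Let $p^\circ$ be $\gamma u$ plus mass $(1-\gamma)/2$ on each member of pair $j$, and put $s^2=\sum_ip_i^\circ d_i(x)^2$. Then $\bar d(x)\le s/\sqrt{1-\gamma}$ and $D(x)\le s\sqrt{m/\gamma}$. Lemma 4.3 yields

$$1/\mu^*\le H\big((1-\gamma)^{-1/2}+\gamma\big)^2\le\Gamma H.\tag{4.8}$$

Hence there is an integer $t_0\ge2$, polynomial in the size of the formula, such that $t\ge t_0$ implies

$$m\le2(1+\gamma)t,\qquad 2\nu+1\le m^\tau,\qquad \mu^*\ge m^{-3}.$$

Also $\mu_{\max}\le m^{-2}$ by Lemma 4.2. The system therefore meets the hypotheses of the theorem.

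Let $p$ be the output of the supposed algorithm. By Lemma 4.2 and (4.8), either alternative in (4.1) implies that $\pi_j>0$ and

$$\frac\pi{\pi_j}\le(1+\gamma)\kappa m\,\frac{1+1/\mu^*}{H}\le\rho t.$$

At most $\rho t$ indices $l$ satisfy $\pi_l\ge\pi/(\rho t)$, and $j$ is one of them. Keeping only these indices shortens the list of prefixes and preserves the correct one.

Now start with the empty prefix and repeat the following $\nu$ times. Extend every listed prefix by both signs, and then prune until fewer than $t_0$ prefixes remain. Reject if the supposed algorithm ever exceeds its time bound or fails to return a distribution with $\pi>0$. At the end, accept if and only if a listed assignment satisfies the formula.

The list always has fewer than $2t_0$ entries, so this procedure runs in polynomial time. It accepts every formula with exactly one satisfying assignment and rejects every unsatisfiable formula. By the theorem of Valiant and Vazirani [19], the existence of such a procedure implies NP = RP. ∎

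## 5. Reweighted projection method

A fixed distribution must serve all points of $\mathbb R^n$, including points that are hard to locate. An adaptive one only has to serve the points actually visited. The following method keeps a score $G_i$ that records how much set $i$ has been violated.

**Algorithm RWPM.** Choose $x^0\in\mathbb R^n$ and set $G=0\in\mathbb R^m$. For rounds $j=1,\dots,B$:

1. Find the unique $\theta>\max_iG_i$ with $\sum_i(\theta-G_i)^{-2}=1$, and set $p_i^j=(\theta-G_i)^{-2}$.
2. For $k=(j-1)m,\dots,jm-1$, draw $i_k\sim p^j$ and set $x^{k+1}=\Pi_{i_k}(x^k)$.
3. Compute $\bar x^j=\frac1m\sum_{k=(j-1)m}^{jm-1}x^k$ and $\sigma_j=\big(\sum_ip_i^jd_i(\bar x^j)^2\big)^{1/2}$. If $\sigma_j=0$, return the feasible point $\bar x^j$.
4. Update $G_i\leftarrow G_i+d_i(\bar x^j)/(2\sigma_j)$ for all $i$.

Return $\hat x^B=\sum_j\sigma_j^{-1}\bar x^j\big/\sum_j\sigma_j^{-1}$.

Each round uses $2m$ projections and solves one monotone scalar equation. RWPM is an averaging projection method with $\bar\alpha=1$, and its rounds use no problem constants.

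**5.1. Convergence analysis for RWPM.** We first show that the scores grow slowly.

**Lemma 5.1.** *After $B$ rounds, $\max_iG_i\le2\sqrt m+B$.*

*Proof.* Define

$$\Psi(G)=\min_{\theta>\max_iG_i}\Big\{\theta+\sum_i\frac1{\theta-G_i}\Big\}.$$

Then $\Psi(G)\ge\max_iG_i$ and $\Psi(0)=2\sqrt m$. The minimizer is the number $\theta$ of step 1.

Consider one round, with distribution $p$. Put $v_i=\theta-G_i=p_i^{-1/2}$, and let $g$ be the increment in step 4. Since $\sum_ip_ig_i^2=1/4$, we have $0\le g_i\le v_i/2$. The same $\theta$ is therefore admissible for $G+g$, and

$$\Psi(G+g)-\Psi(G)\le\sum_i\frac{g_i}{v_i(v_i-g_i)}\le2\sum_ip_ig_i\le2\Big(\sum_ip_ig_i^2\Big)^{1/2}=1.\qquad∎$$

**Theorem 5.2.** *Let* RWPM *run without a limit on the number of rounds. There is a random variable $V\ge0$ with $\mathbf E[V]\le d(x^0)^2$ such that, simultaneously for all $B\ge1$,*

$$D(\hat x^B)\le\sqrt V\Big(\frac2{\sqrt{mB}}+\frac4{B^{3/2}}\Big).\tag{5.1}$$

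*If the method returns a feasible point in step* 3, *all subsequent outputs are taken to be that point.*

*Proof.* For a step $k$ in round $j$, let $a_k=\sum_ip_i^jd_i(x^k)^2$. Let $V$ be the sum of $a_k$ over all executed steps. Since $\mathcal X\subseteq\mathcal X_{i_k}$,

$$d(x^{k+1})^2\le d(x^k)^2-d_{i_k}(x^k)^2.\tag{5.2}$$

The conditional expectation of $d_{i_k}(x^k)^2$ given the past is $a_k$. Summation and monotone convergence give $\mathbf E[V]\le d(x^0)^2$.

Convexity of $d_i^2$ shows that $\sigma_j^2$ is at most the average of $a_k$ over round $j$. Hence $\sum_j\sigma_j^2\le V/m$.

We may assume that $\sigma_1,\dots,\sigma_B>0$, since otherwise (5.1) is trivial. Convexity of $d_i$ and the inequality between the harmonic and quadratic means give

$$d_i(\hat x^B)\le\frac{\sum_j\sigma_j^{-1}d_i(\bar x^j)}{\sum_j\sigma_j^{-1}}=\frac{2G_i}{\sum_j\sigma_j^{-1}}\le\frac{2G_i}{B^{3/2}}\Big(\sum_j\sigma_j^2\Big)^{1/2}.$$

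Lemma 5.1 now proves (5.1). ∎

**Corollary 5.3.** *Write $\mu=\mu_{\max}$.*

(i) *With $B=\lceil\max\{64/(m\mu),\,7\mu^{-1/3}\}\rceil$,* RWPM *halves the distance using at most $128\mu^{-1}+16m\mu^{-1/3}$ projections. For $0<\varepsilon<1$, performing $\lceil\log_4(1/\varepsilon)\rceil$ such runs in succession gives $\mathbf E[d(\hat x)^2]\le\varepsilon\,d(x^0)^2$.*

(ii) *If $\mu$ is unknown and $D(x^0)>0$ is given, evaluate $D(\hat x^B)$ after each round and stop once $D(\hat x^B)\le D(x^0)/2$. The expected number of projections is at most $192\mu^{-1}+24m\mu^{-1/3}$.*

*Proof.* (i) Each term in the parentheses in (5.1) is at most $\sqrt\mu/4$. Therefore

$$\mathbf E[d(\hat x^B)^2]\le\mathbf E[D(\hat x^B)^2]/\mu\le d(x^0)^2/4.$$

The cost is $2mB$, and $B\le64/(m\mu)+8\mu^{-1/3}$.

(ii) Put $W=V/D(x^0)^2$, so that $\mathbf E[W]\le1/\mu$. By (5.1), the method stops after at most $1+64W/m+7W^{1/3}$ rounds. Each round now costs $3m$ projections. Jensen's inequality gives the claim. ∎

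**5.2. Examples.** Reweighting can outperform even the optimal fixed distribution by a factor of order $m$.

*Example* 5.4 (a flat bipyramid). Let $m=2t\ge6$ and $0<\delta\le m^{-3/4}$. Let $e_1,\dots,e_t$ be equally spaced unit vectors in $\mathbb R^2$, and consider the inequalities

$$\pm z+\delta(\langle e_l,y\rangle-1)\le0,\qquad l=1,\dots,t,\qquad x=(y,z)\in\mathbb R^3.$$

For small $s>0$, the point $((1+s)e_l,0)$ violates only pair $l$. It is within $\delta s$ of both half-spaces and at least $s$ from $\mathcal X$. Some pair has probability at most $2/m$, so $\mu^*\le2\delta^2/m$.

For $x\notin\mathcal X$, let $q=\max_l\langle e_l,y\rangle+|z|/\delta>1$. Then $x/q\in\mathcal X$ and $q-1\le\sqrt2D(x)/\delta$. Since $\mathcal X$ lies in the ball of radius 2 about the origin, $d(x)\le2(q-1)$. Hence $\mu_{\max}\ge\delta^2/8$.

RWPM thus halves the distance in $O(\delta^{-2})$ projections. By Lemma 3.2, RPM with $N=\alpha=1$ and any fixed $p$ needs at least $m\delta^{-2}/8$ in the worst case over $x^0$.

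*Example* 5.5 (functional constraints). Let $\mathcal X_i=\{x:f_i(x)\le0\}$, where each $f_i$ is convex and $M$-Lipschitz. Replace the projection by Polyak's step [17], which maps $x$ to $x-f_i(x)g/\|g\|^2$, with $g\in\partial f_i(x)$, if $f_i(x)>0$, and otherwise leaves $x$ unchanged. Replace $d_i$ by $(f_i)_+/M$.

The step is a projection onto a half-space containing $\mathcal X$, and its length is at least $f_i(x)_+/M$. Thus (5.2) remains valid. Apart from (5.2), the proof of Theorem 5.2 used only convexity and nonnegativity of $d_i$. With $R=d(x^0)$ and $0<\varepsilon\le MR$, we obtain $\mathbf E[\max_if_i(\hat x)_+^2]\le\varepsilon^2$ after

$$O\big((MR/\varepsilon)^2+m(MR/\varepsilon)^{2/3}\big)$$

evaluations of individual functions and subgradients. For feasibility problems, this removes the logarithmic factors from the bound of [1].

## 6. A lower bound for adaptive sampling

We finally show that (2.2) is optimal in its class, even when a good fixed distribution is known to exist.

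**Theorem 6.1.** *Let $m\ge2$ and $0<\mu\le1/2$. Suppose that an averaging projection method halves the distance with at most $T$ projections, from every starting point, for every family of $m$ half-spaces in any dimension with $\mu^*\ge\mu$. Then*

$$T\ge\frac1{100\,\omega}\big(\mu^{-1}+m\mu^{-1/3}\big).$$

*Proof.* We use two families.

*A wedge.* Take the half-planes $\langle a_i,x\rangle\le0$ with $a_{1,2}=(\sqrt\mu,\pm\sqrt{1-\mu})$, and add copies to obtain $m$ sets. The point $(1,0)$ shows that $\mu_{\max}\le\mu$.

For any $x$, the vector from its nearest feasible point to $x$ equals $\lambda_1a_1+\lambda_2a_2$, where $\lambda\ge0$ is supported on the active constraints. Hence $d(x)^2\le\lambda_1d_1(x)+\lambda_2d_2(x)$. The Gram matrix of $a_1,a_2$ has least eigenvalue $2\mu$, so $d(x)^2\ge2\mu\|\lambda\|^2$. The Cauchy–Schwarz inequality now gives $d_1(x)^2+d_2(x)^2\ge2\mu\,d(x)^2$. Thus $\mu^*\ge\mu$, and Lemma 3.2 yields

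$$\mu^{-1}\le4\omega T.\tag{6.1}$$

*A hidden chain.* Let $K=\min\{m,\lfloor(2\mu)^{-1/3}\rfloor\}\ge1$. In $\mathbb R^K$, take

$$Y_1=\{x:x_1\ge1\},\qquad Y_j=\{x:x_j\ge x_{j-1}\}\quad(2\le j\le K),$$

together with $m-K$ copies of the redundant half-space $\{x:x_K\ge-1\}$.

For any $x$, the point with coordinates $x_j'=\max\{1,x_1,\dots,x_j\}$ is feasible, and $0\le x_j'-x_j\le\sqrt2\sum_l\operatorname{dist}(x,Y_l)$. Therefore

$$d(x)^2\le2K^3\cdot\frac1K\sum_{l=1}^K\operatorname{dist}(x,Y_l)^2,$$

which shows that $\mu^*\ge1/(2K^3)\ge\mu$.

Label the $m$ sets by a uniformly random permutation and start at $x^0=0$, where $d(x^0)^2=K$. Put $\tau_0=0$. Let $\tau_j$ be the first step after $\tau_{j-1}$ at which $Y_j$ is queried, with $\tau_j=\infty$ if there is none. By induction, every query point up to and including step $\tau_j$ is supported on the first $j-1$ coordinates. Indeed, such points lie in $Y_{j+1},\dots,Y_K$ and in the redundant sets, while projections onto $Y_1,\dots,Y_{j-1}$ preserve this property.

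Let $J=\lceil K/2\rceil$ and $j\le J$. Condition on the random bits of the method and on the labels of $Y_1,\dots,Y_{j-1}$. Until the query at step $\tau_j$ is answered, the run agrees with a fictitious run in which every other set returns the query point. That fictitious run is determined by the conditioning. The label of $Y_j$ is still uniform on $m-j+1\ge m/2$ values. Consequently,

$$\mathbf P\big(\tau_j<\infty\ \text{ and }\ \tau_j-\tau_{j-1}\le m/8\big)\le\tfrac14.\tag{6.2}$$

Suppose that $T\le mK/32$. If $\tau_J\le T$, then more than $J/2$ of the $J$ events in (6.2) occur. By Markov's inequality, this has probability at most $1/2$. Otherwise the output is supported on the first $J-1$ coordinates, so $d(\hat x)^2\ge K-J+1>K/2$. Thus $\mathbf E[d(\hat x)^2]>K/4$ for some fixed labeling, a contradiction. We conclude that $T>mK/32$.

If $K=\lfloor(2\mu)^{-1/3}\rfloor$, then $K\ge\mu^{-1/3}/3$, and so $m\mu^{-1/3}\le96T$. Otherwise $m\le\mu^{-1/3}$, and (6.1) gives $m\mu^{-1/3}\le\mu^{-1}\le4\omega T$. In either case, adding (6.1) proves the theorem. ∎
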